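# Safe Q-Learning on History Spaces by a Single Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we give a short proof of Timmer and Riedmiller's convergence theorem for safe Q-learning in deterministic partially observable Markov decision processes (POMDPs). The original argument treats two detection criteria separately and derives a Markov property for each. We show that neither derivation is needed, because a sweep of the algorithm is a contraction whichever history lists are accepted. One argument thus covers both criteria and every history space. We also shorten the proof of the accompanying detection theorem, and show by an example that the Markov property can fail.

## 1 Introduction

An agent that cannot observe the state of a system can base its decisions on a list of recent actions and observations. Some of these lists determine the state. Safe Q-learning, due to Timmer and Riedmiller [1], tries to detect such lists by one of two criteria, and updates its Q-function only on transitions between them. The main theorem of [1] (Theorem 2 there) makes two assertions:

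1. With criterion A, the Q-function converges to a unique fixed point, provided that the history space contains all minimal identifying lists up to a given length.
2. With criterion B, it converges on any history space.

The proof sketched in [1] proceeds by reduction to the Markov case. For criterion A, this takes two extension lemmas and a detection theorem. For criterion B, it takes the construction of a second POMDP that fits the sampled episodes. Both cases then rest on the convergence of Q-iteration in Markov decision processes (MDPs), which is a contraction argument.

We apply the contraction argument directly to the stored table, and all the earlier steps drop out. The estimate itself is classical [2]. Our contribution is the observation that it proves the whole theorem. This also closes a gap, since a list can determine the next state without determining the next list (Section 4).

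The detection theorem is still of use in interpreting the learned values, so we prove it as well. A reader interested only in convergence can skip that proof. No result of [1] is assumed.

## 2 Basic Facts About Lists and State Sets

Consider a deterministic POMDP with states $S$, actions $U$, observations $O$, transitions $f:S\times U\to S$, observation model $\Omega:S\times U\to O$ and rewards $r:S\times U\to\mathbb R$. The sets need not be finite. A *history list* $h$ is a word over $U\times O$, and $|h|$ is its length.

Put $s\cdot(u,o)=f(s,u)$ if $\Omega(s,u)=o$, and leave it undefined otherwise. A list acts by applying its pairs from left to right. For $X\subseteq S$, let $X\cdot h$ be the set of all defined values $s\cdot h$ with $s\in X$. Then, for any lists $g$ and $h$,

$$S\cdot gh=(S\cdot g)\cdot h\subseteq S\cdot h. \tag{1}$$

Thus $S\cdot h$ is the set of states that are possible after a sequence ending in $h$. The notions of [1] take the following form.

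**Definition 1.** *Possible and Identifying Lists*
The set of possible lists is $H^*=\{h: S\cdot h\ne\emptyset\}$. A nonempty list $h$ *identifies* the state $s$ if $S\cdot h=\{s\}$. An identifying list is *minimal* if none of its proper suffixes is identifying. The minimal identifying lists of length at most $k$ form the set $H_k^{min}$.

**Definition 2.** *History Spaces*
A *history space* is a set $H\subseteq H^*$. During an episode, the *current list* is the longest suffix of the past that belongs to $H$. We call $h\in H$ a *leaf* if it is not a proper suffix of any member of $H$.

**Definition 3.** *Completeness*
Let $l_{su}$ be the least number such that every state is identified by a list of length at most $l_{su}$. The space $H$ is *$k$-complete* if $H_k^{min}\subseteq H$ and no identifying member of $H$ has a proper suffix in $H^{min}_{k-l_{su}}$.

As in [1], only the detection theorem and criterion A presuppose that $l_{su}$ exists.

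## 3 Detection and Convergence

We begin with Theorem 1 of [1].

**Theorem 1.** *Detection by Leaves*
Let $H$ be a history space, and let $h\in H$ satisfy $|h|\le k-l_{su}$.

- If $H$ is $k$-complete: $h$ is identifying $\Rightarrow$ $h$ is a leaf.
- If $H_k^{min}\subseteq H$: $h$ is identifying $\Leftarrow$ $h$ is a leaf.

*Proof.* ($\Rightarrow$): The shortest identifying suffix of $h$ lies in $H^{min}_{k-l_{su}}$. A list $gh\in H$ with $g$ nonempty would have it as a proper suffix, and would be identifying by (1). Completeness forbids this.

($\Leftarrow$): Choose $s$ with $s\cdot h$ defined. Every list $g$ identifying $s$ satisfies $S\cdot gh=\{s\cdot h\}$. Hence there is a shortest $g$ for which $gh$ is identifying, and $|g|\le l_{su}$. Suppose that $g$ is nonempty. Deleting the first pair of $gh$ then leaves a non-identifying list, and by (1) no shorter suffix is identifying either. So $gh\in H_k^{min}\subseteq H$, which is impossible as $h$ is a leaf. Thus $g$ is empty. ∎

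The two variants mentioned in [1] have the same proof. First, $l_{su}$ may be replaced by any upper bound. Second, if observations depend on the state alone, a list may begin with an observation $o$. This acts as the identity on $\Omega^{-1}(o)$ and is undefined elsewhere. Lists are then joined at their common observation and shortened one symbol at a time.

The algorithm decides which lists to *accept* by one of two rules.

- **Criterion A** accepts the leaves of length at most $k-l_{su}$, together with their extensions in $H$.
- **Criterion B** accepts $h$ unless two of its occurrences as the current list in the stored episodes are followed by the same actions but by different observations or rewards.

If $H_k^{min}\subseteq H$, criterion A accepts only identifying lists. This follows from Theorem 1 and the inclusion $S\cdot ghg'\subseteq(S\cdot h)\cdot g'$.

A *transition instance* $(h,u,\rho,h')$ records a current list, an action, the reward received and the next current list. It is *valid* if $h$ and $h'$ are both accepted. We write $U^{vl}_h$ for the set of actions in stored valid instances that start at $h$. Figure 1 shows the algorithm.

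> Start with $Q_0=0$, $N=0$ and $\mathcal F=\emptyset$.
>
> **Main loop**
>
> 1. Add finitely many sampled instances to $\mathcal F$. Let $\mathcal F^{vl}$ be the set of valid instances in $\mathcal F$.
> 2. **Update loop.** Repeat the following *sweep* until convergence. For each $(h,u,\rho,h')\in\mathcal F^{vl}$, assign
> $$Q_{N+1}(h,u):=\rho+\gamma\max_{v\in W(h,h')}Q_N(h',v). \tag{2}$$
> Keep all other entries, and increase $N$ by one.

**Fig. 1.** The safe Q-learning algorithm of [1]

Three details have to be made explicit.

- The update printed in [1] has $W(h,h')=U^{vl}_h$, while its rule for greedy actions suggests $W(h,h')=U^{vl}_{h'}$. Everything below holds for both.
- As usual, $0\le\gamma<1$, and a maximum over no actions is $0$.
- If several instances share a pair $(h,u)$, the last assignment stands. The order of the sweep is arbitrary, but is kept for as long as $\mathcal F^{vl}$ is unchanged. Sections 4 and 5 deal with changing orders.

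**Theorem 2.** *Convergence of Safe Q-Learning*
Let $H$ be any history space, and let either criterion be used. In each update loop, the sweep has exactly one fixed point $Q^*$ with the given values on the entries that it does not assign. If the loop starts at $Q_N$, then in the maximum norm

$$\|Q_{N+n}-Q^*\|\le\gamma^n\|Q_N-Q^*\|.$$

With criterion A, the unassigned entries are all $0$, so $Q^*$ does not depend on previously learned values.

*Proof.* Throughout the loop, the finite set $D$ of assigned pairs, the finite sets $W(h,h')$ and the entries outside $D$ stay fixed. Every sweep is therefore the same map $T:\mathbb R^D\to\mathbb R^D$, namely

$$(TQ)(h,u)=\rho+\gamma\max_{v\in W(h,h')}Q(h',v),$$

where $(h,u,\rho,h')$ is the last valid instance for $(h,u)$. A maximum moves by at most $\delta$ when each of its arguments does. Hence

$$\|TQ-TQ'\|\le\gamma\|Q-Q'\|. \tag{3}$$

Successive differences of the iterates thus decrease geometrically, so the iterates converge. By (3), their limit is a fixed point, it is the only one, and it is approached at the stated rate.

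With criterion A, acceptance does not depend on the data, so $D$ can only grow from one pass of the main loop to the next. An entry outside $D$ has therefore never been assigned and is still $0$. ∎

Theorem 2 contains both assertions of the introduction, and the first no longer needs its hypothesis on $H$. Like the argument in [1], it concerns the update loop on the data collected so far. Convergence under continued sampling is a consequence.

**Corollary 1.** *Convergence of the Main Loop*
Use criterion B, or criterion A with $H_k^{min}\subseteq H$. Suppose that a run meets only finitely many lists and actions, and that each update loop is stopped after one or more sweeps. Then the entire sequence $(Q_N)$ converges.

*Proof.* Criterion A never changes a verdict, and criterion B never withdraws a rejection. From some pass on, the verdicts are therefore final and $\mathcal F^{vl}$ can only grow. An accepted list and an action determine the recorded reward: under A because the list identifies a state, and under B by definition. So $\mathcal F^{vl}$ has at most one instance for each triple $(h,u,h')$ and is eventually constant. All later sweeps apply the same map $T$, and Theorem 2 applies. ∎

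## 4 An Example

The following system shows why we avoid the Markov property and why the conventions above are needed. It has one state, one observation and two actions $a,b$, and every reward is $1$. Lists can be written as words in $a$ and $b$. Every nonempty list is identifying, so $l_{su}=1$. Let $\gamma>0$, $k=5$ and

$$H=\{\lambda,a,b\}\cup\{ba^nb:n\ge1\},$$

where $\lambda$ is the empty list. This space contains $H_k^{min}=\{a,b\}$. Both criteria accept $a$, $bab$ and $baab$, so the valid instances from the episode $babaab$ include

$$(a,b,1,bab),\quad(bab,a,1,a),\quad(a,a,1,a),\quad(a,b,1,baab).$$

**The Markov property.** From the list $a$, the action $b$ leads to $bab$ or to $baab$, according to what came before. The accepted lists therefore do not form a Markov process, although each of them identifies the state.

**The order of a sweep.** All entries are nonnegative, those at $baab$ remain $0$, and $Q_N(bab,a)\ge1$ for $N\ge1$. From the second sweep on, the first instance above assigns at least $1+\gamma$ to $(a,b)$, and the fourth assigns $1$. If their order alternates between sweeps, $Q_N(a,b)$ does not converge.

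**The discount factor.** With $\gamma=1$, the third instance gives $Q_N(a,a)\ge N$.

**Finiteness in Corollary 1.** Start afresh with criterion B, and sweep in order of first recording. For $n=1,2,\dots$, sample the episode $ba^nb$ in one pass and $ba^nba$ in the next. Each update loop converges. By the computation above, however, its limit at $(a,b)$ is alternately $1$ and at least $1+\gamma$.

## 5 Discussion

The proof raises two questions.

1. Is any generality lost by fixing the order of a sweep?
2. What is detection good for, if convergence does not need it?

For the first, suppose that some table $Q^*$, with the given unassigned entries, is left unchanged by every assignment (2). This is so whenever the valid instances give each pair $(h,u)$ a single reward and successor, which is the deterministic Markov situation considered in [1]. Then $Q^*$ is fixed by the sweep in every order, and (3) gives $\|Q_{N+1}-Q^*\|\le\gamma\|Q_N-Q^*\|$ even if the order changes each time. So the same proof allows arbitrary orders whenever an order-independent fixed point exists. When none exists, the phrase "the fixed point" has a meaning only after a rule for conflicting assignments has been chosen.

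As to the second, detection ties the limit to the real system. Under criterion A with $H_k^{min}\subseteq H$, the lists of a valid instance $(h,u,\rho,h')$ identify states $s,s'$ with $s'=f(s,u)$ and $\rho=r(s,u)$. A chain of valid instances therefore describes a true trajectory with its true rewards, even if its links come from different episodes. Neither Theorem 2 nor its counterpart in [1] asserts that the limit is optimal.

## 6 Related Work

The algorithm, both criteria and the original statements of both theorems are from [1], where criterion B is traced to Holmes and Isbell [3]. Our proof of Theorem 1 keeps the idea of [1] of placing an identifying list in front of $h$. It replaces the two extension lemmas by (1), and the comparison of suffixes by a shortest choice of $g$. Timmer's thesis [4] also treats history lists. We have not been able to consult it, and the proofs in [1] are the only earlier proofs of these theorems that we have seen.

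Contraction in the maximum norm is the standard tool of discounted dynamic programming [2]. In [5], Gordon uses it to prove convergence of value iteration combined with function approximation. Closest to Theorem 2 is [6], where Hoppe and Toussaint run Q-iteration on a finite graph of stored transitions and obtain convergence by contraction. In [7], Fujimoto, Meger and Precup restrict the maximum to actions present in a batch, and analyze learning through an MDP built from that batch. In [8], such an empirical MDP is built on features of histories. The idea that stored data define a decision problem of their own is thus well established. We use it to remove the reductions from the argument of [1].

In [9] and [10], convergence of Q-learning with decreasing step sizes is proved for classes of non-Markov processes. Those results place conditions on the process that generates the data. None is needed here, because an update loop reuses a fixed finite sample.

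The action of words on sets of states comes from automata theory. In the terminology of [11], identifying lists are the nonempty reset words of a partial deterministic automaton over $U\times O$.

## 7 Conclusion

We proved the convergence theorem for safe Q-learning from the single estimate (3). The proof is the same for both criteria and gives a geometric rate. It uses no detection theorem, auxiliary POMDP or Markov property. Completeness of the history space matters for what the learned values mean, but the update loop converges without it.
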